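\documentclass[conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Cooling Without Forecasts: The Storage Needed to Compete With Clairvoyant Load Shifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal load shifting in refrigeration relies on knowing future heat loads. We determine how much thermal storage replaces that knowledge. We consider $S$ rooms with lossless storage that freely share one compressor, whose cost is a fixed nondecreasing convex function of total cooling. Loads are arbitrary, except that their total in each period lies in a known range $[a,b]$ with $a>0$. Let $R=b/a$. We give a policy that uses neither forecasts nor the cost function. For equal rooms and any $L>0$, it needs $1+\ln S+(\ln R)/L$ times the storage of a clairvoyant operator. For all convex costs at once, and up to a constant independent of the horizon, it pays no more than the clairvoyant would with its cooling scaled by $(e^L-1)/L$. We prove matching lower bounds when storage is large relative to one period's load. For one room, our storage factor is optimal to within an additive $2$. For scaling $1+\varepsilon$ and $R\ge2$, the optimal factor is $(1+o(1))(\ln S+(\ln R)/(2\varepsilon))$ as $\varepsilon\to0$. For quadratic cost, the policy's excess cost ratio is within a factor $4/3$ of the best possible as the storage factor grows. The policy takes time exponential in $S$. A simple memoryless variant attains the same scaling with at most twice the storage.
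\end{abstract}

\section{Introduction}

A cold storage facility can cool its product early and coast through later heat loads. Since compressor work is convex in the heat removed, this flattening saves energy. Shah, John, Freifeld, Chen, and Marden~\cite{Shah} model the practice as inventory control with a convex ordering cost. They give an optimal algorithm for known loads and a heuristic for random loads with known means. Their case study compares a real plant with the schedule that is optimal in hindsight.

That comparison raises a basic question: how much of the hindsight saving can an operator actually collect? Real loads need not follow a known distribution, and the compressor curve may be known only roughly. A facility also has several rooms served by common compressors~\cite{Chen}. Cold stored in one room is of no use in another, so the operator must guess both when and where the next load will arrive.

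We study this question with no statistical model. We compare a causal policy with a clairvoyant operator who knows every load but has $K$ times less storage. Some such handicap is unavoidable: with $K=1$, the worst-case loss grows polynomially in the range of the loads (Section~\ref{sec:limits}). Our goal is the rate at which storage can be exchanged for foresight.

\subsection{Contributions}

The results concern lossless storage, a time-invariant convex cost of total cooling, and total loads in $[a,b]$. Write $R=b/a$. All guarantees allow an additive constant that does not depend on the horizon.

\begin{enumerate}
\item Theorem~\ref{thm:main} gives one policy for all convex costs and all load sequences. With $S$ equal rooms and $K=1+\ln S+(\ln R)/L$, it pays at most what the clairvoyant would pay if its cooling were multiplied by a random factor. This factor has mean one and never exceeds $(e^L-1)/L$. Unequal rooms are also covered.

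\item Theorem~\ref{thm:thermostat} gives a memoryless feedback law with scaling $e^L$. For equal rooms it requires only sorting the rooms by temperature.

\item Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:main} is sharp for equal rooms with large storage. The term $(\ln R)/L$ is correct up to an additive constant for every $L$. For $R\ge2$, the whole expression is asymptotically correct as $L\to0$, uniformly in $S$ and $R$. Thus the prices of not knowing \emph{when} and not knowing \emph{where} add.

\item Theorem~\ref{thm:quadratic} treats the quadratic cost used in the simulations of~\cite{Shah}. For fixed equal rooms and $K\to\infty$, our policy has cost ratio at most $1+(\frac1{12}+o(1))(\frac{\ln R}{K})^2$. No policy, even one designed for this cost, can replace $\frac1{12}$ by less than $\frac1{16}$.
\end{enumerate}

\section{Refrigeration As Online Inventory Control}

In the correspondence of~\cite{Shah}, heat removal is an order, heat load is demand, and precooling is inventory. Holding inventory is free and shortages are forbidden. We keep these features and add two more. Each room has its own inventory, and that inventory is limited because product has a lowest admissible temperature.

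It is convenient to track the \emph{deficit} of a room, which is its storage capacity minus its inventory. A room with zero deficit is fully precooled. A room whose deficit equals its capacity is at its upper temperature limit. The compressor's output can be divided freely among the rooms; we do not model limits on individual evaporators.

\section{Inventory System Model}

The set of rooms is $\mathcal R=\{1,\dots,S\}$. For $y\in\mathbb R^S$ and $A\subseteq\mathcal R$, write $y(A)=\sum_{r\in A}y_r$ and $|y|=y(\mathcal R)$. Room $r$ has a reference storage $B_r>0$.

\begin{assumption}\label{as:cost}
The cost $G:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is convex and nondecreasing. Its right derivative is denoted by $G'$.
\end{assumption}

\begin{assumption}\label{as:load}
The load $w_k\in\mathbb R^S_{\ge0}$ in period $k\ge1$ satisfies $a\le|w_k|\le b$, where $0<a<b$ are known.
\end{assumption}

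A \emph{policy with storage factor} $K$ starts from a deficit vector $q_0$. It chooses $u_k\in\mathbb R^S_{\ge0}$ as a function of $w_1,\dots,w_k$, subject to
\begin{equation}
q_k=q_{k-1}+w_k-u_k,\qquad 0\le q_{k,r}\le KB_r .
\end{equation}
It pays $G(U_k)$, where $U_k=|u_k|$. Our results hold for every $q_0$ within these limits, including the empty inventory of~\cite{Shah}.

A \emph{clairvoyant schedule} is any choice of $z_0$ and $v_k\in\mathbb R^S_{\ge0}$ with
\begin{equation}
z_k=z_{k-1}+w_k-v_k,\qquad 0\le z_{k,r}\le B_r .
\end{equation}
It pays $G(V_k)$, where $V_k=|v_k|$. For one room, this includes the hindsight-optimal schedule of~\cite{Shah} whenever its inventory stays below $B_1$.

A policy is \emph{$\alpha$-competitive} if, for every $G$ satisfying Assumption~\ref{as:cost}, there is a constant $C$ such that
\begin{equation}\label{eq:competitive}
\sum_{k=1}^N G(U_k)\le\sum_{k=1}^N G(\alpha V_k)+C
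\end{equation}
for all $N$, all loads, and all clairvoyant schedules. For $G(u)=u^p$, the cost ratio is then at most $\alpha^p$.

Two conventions are harmless. First, randomization does not help: the mean of a randomized policy is feasible and, by Jensen's inequality, no more costly in expectation. Second, in~\cite{Shah} an order is placed before the current load is seen. To meet this requirement, place $u_{k-1}$ in period $k$. The deficit becomes $q_{k-1}+w_k$, so an extra $b$ units of storage and initial inventory per room suffice.

\section{Load Shifting Without Forecasts}

\subsection{Literature Review}

For known loads, schedules that minimize all convex costs simultaneously are classical~\cite{Veinott,Salehi}. Guarantees like~\eqref{eq:competitive} are a form of approximate majorization~\cite{Goel}. Comparing with a weaker clairvoyant goes back to Sleator and Tarjan~\cite{Sleator}.

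The closest storage controllers use Lyapunov drift. They are tuned to a given cost and have gaps of order $1/K$, relative to a stochastic optimum~\cite{Urgaonkar,Qin} or to a finite-lookahead benchmark on arbitrary sequences~\cite{Neely}. Other work gives competitive ratios for peak demand~\cite{BarNoyPeak,Zhao} and for purchases at adversarial prices~\cite{Yang,Lechowicz}, or regret against a fixed class of policies~\cite{Asgari}. For several buffers served at a \emph{fixed} rate, serving the fullest buffer loses a harmonic factor in storage~\cite{BarNoySwitch,Fleischer}. We know of no earlier result that determines the storage needed to compete under all convex costs, even for one room.

We borrow three ideas: work functions~\cite{Borodin}, exponential feedback~\cite{Awerbuch}, and the logarithmic allowance for small sets of buffers from the fixed-rate problem. The new step is to average work functions over a sliding window of cooling rates. This yields the sharp constant and allows one decision to serve every convex cost.

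\subsection{A Policy for Every Convex Cost}

Fix $L>0$ and set
\begin{equation}\label{eq:alpha}
\alpha=\frac{e^L-1}{L},\qquad h(m)=\frac1L\ln\frac ma,\qquad
\Gamma(A)=\ln\frac{|B|}{B(A)}
\end{equation}
for $m>0$ and nonempty $A$. For a continuous function $f$, define the window average
\begin{equation}
\langle f\rangle_m=\frac1L\int_{m/\alpha}^{me^L/\alpha}f(c)\,\frac{dc}{c}.
\end{equation}
The choice of $\alpha$ gives $\langle c\rangle_m=m$. Let $\xi$ be a random variable with density $1/(Lt^2)$ on $[\alpha e^{-L},\alpha]$. Then $\E\xi=1$, and the substitution $c=m/t$ gives
\begin{equation}\label{eq:xi}
\langle (V-c)^+\rangle_m=\E(\xi V-m)^+ .
\end{equation}

For $c>0$ and $A\subseteq\mathcal R$, define the work function
\begin{equation}
W_k(A,c)=\min\Big\{\sum_{j=1}^k(V_j-c)^++z_k(A)\Big\}.
\end{equation}
The minimum is over clairvoyant schedules for $w_1,\dots,w_k$. This linear program uses only observed loads. Its value is continuous in $c$, and $W_0=0$. Put
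\begin{align*}
O_k(m)&=\langle W_k(\emptyset,\cdot)\rangle_m,\\
Z_k(A,m)&=\langle W_k(A,\cdot)\rangle_m-O_k(m).
\end{align*}
One can read $Z_k(A,m)$ as the deficit that a clairvoyant running near rate $m$ would also have in the rooms $A$. The policy responds to deficit in excess of this amount, measured by
\begin{equation}\label{eq:F}
\begin{split}
F_k(m,q)=\max_{A\ne\emptyset}\big\{&q(A)-Z_k(A,m)\\
&-B(A)\,[h(m)+\Gamma(A)]\big\}.
\end{split}
\end{equation}

Cooling always goes to the warmest rooms. For $y\ge0$ and $U\in[0,|y|]$, let $\mathrm{cool}(y,U)$ have coordinates $\min\{y_r,\theta B_r\}$, where $\theta\ge0$ is chosen so that the total removed is $U$. This vector is continuous in $U$.

\begin{algorithm}
\caption{Forecast-free load shifting in period $k$.}\label{alg:main}
\begin{algorithmic}
\State $y\gets q_{k-1}+w_k$
\State $\mathcal U\gets\{U\in[a,\min\{b,|y|\}]:F_k(U,\mathrm{cool}(y,U))\le0\}$
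\State $U_k\gets\min\mathcal U$ if $\mathcal U\neq\emptyset$, and $U_k\gets b$ otherwise
\State $q_k\gets\mathrm{cool}(y,U_k)$
\State \Return $u_k=y-q_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:load} hold and let
\begin{equation}\label{eq:K}
K\ge1+\ln\frac{|B|}{\min_rB_r}+\frac{\ln R}{L}.
\end{equation}
Then Algorithm~\ref{alg:main} is a policy with storage factor $K$. For every $G$ satisfying Assumption~\ref{as:cost}, every $N$, and every clairvoyant schedule,
\begin{equation}\label{eq:main}
\sum_{k=1}^NG(U_k)\le\sum_{k=1}^N\E\,G(\xi V_k)+G'(b)\big(|q_0|+|z_N|\big).
\end{equation}
In particular, it is $(e^L-1)/L$-competitive.
\end{theorem}

The proof uses two lemmas. The first collects properties of the work function.

\begin{lemma}\label{lem:work}
For all $A$, $j\notin A$, and $m>0$:
\begin{enumerate}
\item[(i)] $0\le Z_k(A\cup\{j\},m)-Z_k(A,m)\le B_j$, and hence $0\le Z_k(A,m)\le B(A)$.
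\item[(ii)] $F_k(m,q)$ is continuous, and nonincreasing in $m$.
\item[(iii)] For $k\ge1$, the increment $d_k=O_k(m)-O_{k-1}(m)$ is nonnegative, and
\[
Z_k(A,m)\ge Z_{k-1}(A,m)+w_k(A)-m-d_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\le z_{k,j}\le B_j$, adding $j$ to $A$ raises $W_k(A,c)$ by an amount in $[0,B_j]$. Averaging gives (i).

For (ii), continuity is clear. The function $W_k(A,\cdot)-W_k(\emptyset,\cdot)$ takes values in $[0,B(A)]$. When $m$ increases to $m'$, the part of the window that is lost has logarithmic length at most $\ln(m'/m)$. Thus $Z_k(A,\cdot)$ falls by at most $B(A)\ln(m'/m)/L$. This is exactly the increase in $B(A)h$.

For (iii), restrict a minimizer for $W_k(A,c)$ to its first $k-1$ periods. We have $z_k(A)\ge z_{k-1}(A)+w_k(A)-V_k$ and $(V_k-c)^+-V_k\ge-c$. Hence
\[
W_k(A,c)\ge W_{k-1}(A,c)+w_k(A)-c .
\]
The same restriction gives $W_k(\emptyset,c)\ge W_{k-1}(\emptyset,c)$. Average both inequalities and use $\langle c\rangle_m=m$.
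\end{proof}

The second lemma shows that cooling the warmest rooms is never wasted. Call room $j$ \emph{warmest} if it maximizes $q_j/B_j$.

\begin{lemma}\label{lem:warm}
Let $\phi\ge0$ be a set function with $\phi(A\cup\{j\})-\phi(A)\le B_j$ for $j\notin A$. For $\eta\in\mathbb R$, put
\[
e(A)=q(A)-\phi(A)-B(A)[\eta+\Gamma(A)].
\]
If $\max_{A\neq\emptyset}e(A)\ge0$, then some maximizer contains every warmest room.
\end{lemma}

\begin{proof}
Let $A$ be a maximizer of largest cardinality. Suppose that a warmest room $j$ is not in $A$, and put $A'=A\cup\{j\}$. Since $e(A)\ge0$ and $\phi\ge0$,
\[
q_j/B_j\ge q(A)/B(A)\ge\eta+\Gamma(A).
\]
Therefore
\begin{align*}
e(A')-e(A)&\ge q_j-B_j-B_j\eta\\
&\qquad-B(A')\Gamma(A')+B(A)\Gamma(A)\\
&\ge B(A')[\Gamma(A)-\Gamma(A')]-B_j .
\end{align*}
This is nonnegative, because $\ln(B(A')/B(A))\ge B_j/B(A')$. So $A'$ is a larger maximizer, a contradiction.
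\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, the algorithm is well defined. We have $|y|\ge a$. If $|y|\le b$, then $U=|y|$ leaves zero deficit and belongs to $\mathcal U$. So the fallback $U_k=b$ is used only when $|y|>b$. By construction and continuity,
\begin{align}
U_k<b&\ \Longrightarrow\ F_k(U_k,q_k)\le0,\label{eq:P1}\\
U_k>a&\ \Longrightarrow\ F_k(U_k,q_k)\ge0.\label{eq:P2}
\end{align}

Next, we check the storage limits by induction. Clearly $q_k\ge0$. If $F_k(U_k,q_k)\le0$, then taking $A=\{r\}$ in~\eqref{eq:F} gives
\[
q_{k,r}\le B_r[1+h(b)+\Gamma(\{r\})]\le KB_r .
\]
Otherwise $U_k=b$. Bringing every room down to at most $KB_r$ requires removing at most $|w_k|\le b$. Thus the cooling level satisfies $\theta\le K$.

Now fix $m\in[a,b)$ and put $\Psi_k=\max\{0,F_k(m,q_k)\}$. We claim that
\begin{equation}\label{eq:step}
(U_k-m)^++\Psi_k-\Psi_{k-1}\le d_k .
\end{equation}
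If $U_k\le m$, then~\eqref{eq:P1} and Lemma~\ref{lem:work}(ii) give $\Psi_k=0$. The claim follows from $d_k\ge0$.

If $U_k>m$, then~\eqref{eq:P2} and Lemma~\ref{lem:work}(ii) give $F_k(m,q_k)\ge0$. Apply Lemma~\ref{lem:warm} with $\phi=Z_k(\cdot,m)$. Some set $A$ attains $F_k(m,q_k)$ and contains every warmest room. Each room that received cooling is warmest in $q_k$, so
\[
q_k(A)=q_{k-1}(A)+w_k(A)-U_k .
\]
Subtract the inequality in Lemma~\ref{lem:work}(iii). The load cancels, leaving $\Psi_k\le\Psi_{k-1}+m-U_k+d_k$. This proves~\eqref{eq:step}.

Sum~\eqref{eq:step} over $k$. We have $\Psi_0\le|q_0|$ and $O_0=0$. Also $W_N(\emptyset,c)\le\sum_k(V_k-c)^+$ for every clairvoyant schedule. By~\eqref{eq:xi},
\begin{equation}\label{eq:hinge}
\sum_{k=1}^N(U_k-m)^+\le\sum_{k=1}^N\E(\xi V_k-m)^++|q_0| .
\end{equation}
Conservation of heat gives
\begin{equation}\label{eq:linear}
\sum_{k=1}^NU_k\le\sum_{k=1}^NV_k+|q_0|+|z_N| .
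\end{equation}

Last, define
\[
\tilde G(u)=G(a)+G'(a)(u-a)+\int_{(a,b)}(u-m)^+\,dG'(m).
\]
Then $\tilde G=G$ on $[a,b]$, which contains every $U_k$, and $\tilde G\le G$ elsewhere. Multiply~\eqref{eq:linear} by $G'(a)\ge0$, and add~\eqref{eq:hinge} integrated against $dG'$. Since $\E\xi=1$, this gives~\eqref{eq:main}. Competitiveness follows from $\xi\le\alpha$ and $|z_N|\le|B|$.
\end{proof}

Because $\xi$ has mean one, smooth costs suffer only a second-order loss. For $G(u)=u^2$, the cost ratio is at most
\begin{equation}\label{eq:second}
\E\xi^2=\Big(\frac{\sinh(L/2)}{L/2}\Big)^2=1+\frac{L^2}{12}+O(L^4).
\end{equation}
The same policy also controls peak demand. If $q_0=0$, then~\eqref{eq:hinge} gives $\max_kU_k\le\max\{a,\alpha\max_kV_k\}$.

\subsection{A Memoryless Policy}

Algorithm~\ref{alg:main} keeps the load history and examines all subsets of rooms. For a simpler rule, replace $Z_k$ by zero in~\eqref{eq:F}. We call the result the \emph{thermostat}. Its test $F(U,q)\le0$ reads
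\[
U\ge a\exp\Big(L\max_{A\ne\emptyset}\Big[\frac{q(A)}{B(A)}-\Gamma(A)\Big]\Big).
\]
For equal rooms, the maximum is attained by the $j$ warmest rooms for some $j$, so one sort evaluates it.

\begin{theorem}\label{thm:thermostat}
Let Assumption~\ref{as:load} hold and let $K\ge\ln(|B|/\min_rB_r)+(\ln R)/L$. Then the thermostat is an $e^L$-competitive policy with storage factor $K$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:thermostat}.
\end{proof}

Since $(e^L-1)/L\ge e^{L/2}$, the thermostat with parameter $L/2$ matches the ratio of Theorem~\ref{thm:main}. It does so with at most twice the storage in~\eqref{eq:K}.

\section{Limits of Load Shifting Without Forecasts}\label{sec:limits}

\subsection{Literature Review}

Lower bounds for peak minimization typically raise the load while threatening to stop~\cite{BarNoyPeak,Bansal}. Lower bounds for several buffers concentrate the load on a shrinking set~\cite{BarNoySwitch,Fleischer}. We use both devices in sequence. For smooth costs, inverse-square dependence on buffer size is familiar from stochastic power control~\cite{Berry}. Our last theorem finds this dependence in the worst-case comparison with a clairvoyant.

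\subsection{The Optimal Storage Factor}

In this section all rooms are equal, and $B$ denotes their common reference storage. Fix $a$, $b$, and $S$. Let $K^*(\alpha)$ be the infimum of the factors $K$ for which an $\alpha$-competitive policy exists for every $B>0$.

\begin{theorem}\label{thm:lower}
Let $\alpha>1$, and let $L>0$ solve $\alpha=(e^L-1)/L$. Then
\begin{equation}\label{eq:lower1}
\frac{\ln R}{L}-1\le K^*(\alpha)\le\frac{\ln R}{L}+1+\ln S .
\end{equation}
If also $R\ge2$ and $\alpha=1+\varepsilon$ with $\varepsilon<10^{-3}$, then
\begin{equation}\label{eq:lower2}
K^*(\alpha)\ge(1-4\varepsilon^{1/3})\Big(\ln S+\frac{\ln R}{L}\Big).
\end{equation}
For $K$ below either lower bound and all sufficiently large $B$, there is a $p$ such that every policy violates~\eqref{eq:competitive} for $G(u)=u^p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The last assertion means that knowing the cost does not avoid the lower bounds. Since $L=2\varepsilon+O(\varepsilon^2)$, the theorem gives
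\begin{equation}
K^*(1+\varepsilon)=\big(1+O(\varepsilon^{1/3})\big)\Big(\ln S+\frac{\ln R}{2\varepsilon}\Big),
\end{equation}
uniformly in $S\ge1$ and $R\ge2$. It also justifies giving the policy more storage. With $K=1$, a ratio valid for all $B$ must be at least $(\sqrt R-1)/\ln\sqrt R$.

\subsection{Quadratic Costs}

Theorem~\ref{thm:lower} uses steep costs. We next show that Algorithm~\ref{alg:main} is also nearly optimal for a mild one. Let $\rho^*(K)$ be the infimum of those $\rho$ for which some policy with storage factor $K$, and some constant $C$, satisfy
\[
\sum_{k=1}^NU_k^2\le\rho\sum_{k=1}^NV_k^2+C
\]
for all $N$, all loads, and all clairvoyant schedules.

\begin{theorem}\label{thm:quadratic}
Fix $a$, $b$, $S$, and $B>0$. As $K\to\infty$,
\[
\frac1{16}-o(1)\le\big(\rho^*(K)-1\big)\Big(\frac{K}{\ln R}\Big)^2\le\frac1{12}+o(1).
\]
Algorithm~\ref{alg:main} achieves the upper bound.
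\end{theorem}

\begin{proof}
See Appendix~\ref{app:quadratic}.
\end{proof}

\section{Numerical Example}

Consider ten equal rooms with $R=4$, and take $L=0.2$. Then $K=10.3$ satisfies~\eqref{eq:K}. On every load sequence, Algorithm~\ref{alg:main} has long-run quadratic cost at most $0.34\%$ above that of any clairvoyant schedule. If it starts precooled, its peak is at most $11\%$ above the larger of $a$ and the clairvoyant's peak.

For comparison, let the total load be $4a$ in every fifth period and $a$ otherwise, spread evenly over the rooms. A clairvoyant with total storage $2.4a$ can run at the constant rate $1.6a$. The myopic rule $u_k=w_k$ pays about $56\%$ more.

\section{Conclusion}

In this model, storage can replace forecasts, and the exchange rate is explicit. To come within scaling $1+\varepsilon$ of a clairvoyant, a facility needs a storage factor of about $(\ln R)/(2\varepsilon)$ for not knowing when loads arrive, plus $\ln S$ for not knowing where. One policy achieves this for all convex costs. It remains open to close the gap between $1/16$ and $1/12$, and to attain the sharp constant in time polynomial in $S$. Heat leakage, evaporator limits, and time-varying prices are natural further directions.

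\appendix

\subsection{Proof of Theorem~\ref{thm:thermostat}}\label{app:thermostat}

The arguments for~\eqref{eq:P1}, \eqref{eq:P2}, and the storage limits apply with $Z_k=0$. The term $1$ in~\eqref{eq:K} is then unnecessary. The function $F(m,q)$ is now strictly decreasing in $m$.

Fix a clairvoyant schedule and $m\in[a,be^{-L})$. Let $\Psi_k$ be the positive part of
\[
\max_{A\neq\emptyset}\big\{q_k(A)-z_k(A)-B(A)[h(m)+\Gamma(A)]\big\}.
\]
We claim that
\begin{equation}\label{eq:thermo}
(U_k-e^Lm)^++\Psi_k-\Psi_{k-1}\le(V_k-m)^+ .
\end{equation}

Suppose that $\Psi_k>0$. Then $F(m,q_k)>0$, so $U_k>m$ by~\eqref{eq:P1}. Lemma~\ref{lem:warm} with $\phi=z_k$ gives a maximizing set that receives all the cooling. Thus
\[
\Psi_k-\Psi_{k-1}\le V_k-U_k=(V_k-m)-(U_k-m),
\]
which implies~\eqref{eq:thermo}.

Suppose that $\Psi_k=0$. Since $z_k(A)\le B(A)$ and $h(e^Lm)=h(m)+1$, we have $F(e^Lm,q_k)\le0$. By~\eqref{eq:P2} and strict monotonicity, $U_k\le e^Lm$. So~\eqref{eq:thermo} holds again.

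Put $C_0=|q_0|+|z_N|$. Summing~\eqref{eq:thermo} gives
\[
\sum_k(U_k-m')^+\le\sum_k(V_k-e^{-L}m')^++C_0
\]
for $m'\in[e^La,b)$. The same bound holds for $a<m'<e^La$. Indeed, its left side is then at most $\sum_k(U_k-a)$, and~\eqref{eq:linear} applies.

Now $(V_k-e^{-L}m')^+\le(e^LV_k-m')^+$. The last step in the proof of Theorem~\ref{thm:main} therefore gives $\sum_kG(U_k)\le\sum_kG(e^LV_k)+G'(b)C_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound is Theorem~\ref{thm:main}. For the lower bounds, suppose that $K$ is strictly below one of them. By continuity, it is also below that bound at some $\beta>\alpha$. In this proof, $L$ is the parameter belonging to $\beta$. Terms $o(1)$ refer to $B\to\infty$ with everything else fixed.

We construct an \emph{episode} of loads together with a nondecreasing sequence of \emph{caps} $M_k\ge M_{\min}>a$. The episode has two properties.
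\begin{enumerate}
\item[(a)] Its first $k$ periods admit a clairvoyant schedule that starts at zero deficit and has all rates at most $M_k$.
\item[(b)] If $U_k\le\beta M_k$ throughout, then some room's deficit exceeds $KB$.
\end{enumerate}

These properties suffice. By (b), the policy must at some point use $U_k>\beta M$, where $M=M_k$. The adversary then stops the episode. It supplies total load $a$ until the clairvoyant, running at rate at most $M$, has returned to zero deficit. The whole cycle lasts at most $T$ periods, where $T$ does not depend on the policy.

Choose $p$ with $(\beta/\alpha)^p\ge2T$, and let $G(u)=u^p$. Over the cycle, the policy pays at least $(\beta M)^p\ge2T(\alpha M)^p$, while $\sum G(\alpha V_k)\le T(\alpha M)^p$. Each cycle adds at least $T(\alpha a)^p$ to the difference. Repeating the cycle contradicts~\eqref{eq:competitive}.

\emph{The ramp.} Choose $a<M_{\min}<M_{\max}\le be^{-L}$, and put
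\[
\nu=L-1+e^{-L},\qquad \ell=(SB-b)/\nu .
\]
Let $\omega$ solve $\omega'=\omega^2/\ell$ with $\omega(0)=e^LM_{\min}$. Let $t_1$ be the time at which it reaches $e^LM_{\max}$. For $1\le k\le t_1$, spread total load $\omega(k)$ evenly over the rooms and set $M_k=e^{-L}\omega(k)$.

To serve the first $k$ periods, the clairvoyant removes $\min\{\omega(j),M_k\}$ in period $j$, evenly across rooms. Since $\omega$ is increasing and $\omega\,dt=\ell\,d\omega/\omega$, its total deficit is at most
\[
b+\ell\int_{M_k}^{e^LM_k}\Big(1-\frac{M_k}{\omega}\Big)\frac{d\omega}{\omega}=b+\ell\nu=SB .
\]
This proves (a) for the ramp. The same schedule works with any larger cap.

A policy with $U_k\le\beta M_k$ leaves at least the fraction $1-\beta e^{-L}=\nu/L$ of each load unserved. The total load is at least $\ell\ln(M_{\max}/M_{\min})-b$. Its average deficit per room therefore ends at no less than
\begin{equation}\label{eq:ramp}
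B\Big(\frac1L\ln\frac{M_{\max}}{M_{\min}}-o(1)\Big).
\end{equation}
Take $M_{\max}=be^{-L}$ and $M_{\min}$ close to $a$. This proves (b) when $K<(\ln R)/L-1$, and hence~\eqref{eq:lower1}.

\emph{The shrinking set.} For~\eqref{eq:lower2}, write $\beta=1+\sigma^3$ with $\sigma\le1/10$. Since $\beta\ge1+L/2$, we have $L\le2\sigma^3$ and $e^L\le1+\sigma$. Run the ramp with $M_{\max}=M=b/(1+\sigma)$, and keep the cap equal to $M$ afterwards. Because $R\ge2$, we have $M-a\ge M/3$.

Initially all $S$ rooms are \emph{active}. While the number $n$ of active rooms is at least $1/\sigma$, put $n'=\lfloor(1-\sigma)n\rfloor$ and perform the following stage.
\begin{enumerate}
\item For $\lceil n'B/(M-a)\rceil$ periods, spread total load $a$ evenly over the active rooms.
\item Keep active only the $n'$ active rooms in which the policy has the largest deficits.
\item For $\lfloor n'B/(b-M)\rfloor$ periods, spread total load $b$ evenly over these rooms.
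\end{enumerate}
In step 1, the clairvoyant serves the load and uses its spare rate $M-a$ to clear the $n'$ rooms that will be kept. In step 3, it cools them evenly at total rate $M$, so their deficits stay at most $B$. If the episode stops before step 2, it may clear any $n'$ rooms. This proves (a).

Put $x=n'/n$, so that $1-2\sigma\le x\le1-\sigma$. Consider the policy's average deficit over the active rooms, in units of $B$. Step 1 lowers it by at most
\[
x\,\frac{\beta M-a}{M-a}+o(1)\le x(1+3\sigma^3)+o(1).
\]
Step 2 does not lower it. Step 3 raises it by at least
\[
\frac{b-\beta M}{b-M}-o(1)=1-\sigma^2-o(1).
\]
Up to $o(1)$, the net gain is at least
\[
1-x-2\sigma^2\ge(1-2\sigma)(1-x)\ge(1-4\sigma)\ln(n/n').
\]
The last step uses $1-x\ge x\ln(1/x)$.

There are at most $S$ stages, and they end with fewer than $1/\sigma$ active rooms. Add their gains to~\eqref{eq:ramp} and take $M_{\min}$ close to $a$. Property (b) then holds whenever
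\[
K<\frac{\ln R-\sigma}{L}+(1-4\sigma)\ln(\sigma S).
\]
Finally, $\sigma\le2\sigma\ln R$ and $\ln(1/\sigma)\le2\sigma^2/L\le\sigma(\ln R)/L$. So the right side is at least $(1-4\sigma)(\ln S+(\ln R)/L)$. This proves~\eqref{eq:lower2}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:quadratic}}\label{app:quadratic}

For the upper bound, use~\eqref{eq:second} with $L=(\ln R)/(K-1-\ln S)$.

For the lower bound, we spread all loads evenly and track only totals. Fix a small $d>0$ and put
\[
\delta=\frac{SB}{2},\qquad n=\lceil2K\rceil,\qquad \lambda=\frac1n\ln\frac{b-d}{a+d}.
\]
The policy's total deficit lies in $[0,n\delta]$. Define rates $m_i=(a+d)e^{\lambda i}$ for $0\le i\le n$.

Consider a stationary Markov chain on $\{0,\dots,n\}$ with steps $s=\pm1$. It moves up from $0$ and down from $n$. From any other state it moves up with probability $1/(1+e^\lambda)$, which makes the conditional mean of $m_{i+s}$ equal to $m_i$.

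A step from $i$ to $i+s$ generates a block of loads with two parts:
\begin{itemize}
\item a \emph{quiet} part of $\tau_i=\lceil2\delta/(\lambda m_i)\rceil$ periods with load $m_i$;
\item a \emph{shock} part of $\tau=\lceil\delta/d\rceil$ periods with load $m_{i+s}+s\delta/\tau$.
\end{itemize}
All these loads lie in $[a,b]$. Define a reference rate $\mu_k$ equal to $m_i$ in the quiet part and $m_{i+s}$ in the shock part. Let $N$ be the end of the $T$th block.

\emph{The policy cannot beat the reference.} Start the reference with deficit $i_0\delta$, where $i_0$ is the initial state. Its deficit is then $i\delta$ throughout every quiet part in state $i$. Let $y_k$ be the reference deficit minus $|q_k|$. Then $|y_k|\le n\delta$ and $y_k-y_{k-1}=U_k-\mu_k$. Convexity and summation by parts give
\[
\sum_{k=1}^N(U_k^2-\mu_k^2)\ge-2\sum_{k=1}^{N-1}y_k(\mu_{k+1}-\mu_k)-4bn\delta .
\]
The reference rate changes only at the end of a quiet part. At that time $y_k$ is determined, but the random step has not been revealed. In an interior state, the corresponding term has conditional mean zero. In state $0$, we have $y_k\le0$ and the rate rises. In state $n$, we have $y_k\ge0$ and the rate falls. Hence
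\begin{equation}\label{eq:ref}
\E\sum_{k=1}^NU_k^2\ge T\,\mathcal C-4bn\delta,
\end{equation}
where $\mathcal C$ is the expected reference cost of one block. Write $\bar m=\E\,m_i\in[a,b]$. As $K\to\infty$, we have $\lambda\to0$ and
\[
\mathcal C=2\delta\bar m/\lambda+O(1).
\]

\emph{The clairvoyant can.} It begins each block with total deficit $\delta$. It runs at rate $m_i+s\delta/\tau_i$ in the quiet part and $m_{i+s}$ in the shock part. These rates are nonnegative for $\lambda\le2$. Its deficit moves monotonically to $\delta-s\delta$ and back, so it stays in $[0,SB]$. Its cost in the block, minus the reference cost, is
\[
2m_is\delta+\delta^2/\tau_i\le2m_is\delta+\delta\lambda m_i/2 .
\]
Now
\[
m_{i+s}-m_i=m_i(\cosh\lambda-1+s\sinh\lambda),
\]
and the left side has mean zero by stationarity. Thus $\E[m_is]=-\bar m\tanh(\lambda/2)$. The clairvoyant's expected saving per block is at least
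\[
\mathcal D=\delta\bar m\big(2\tanh(\lambda/2)-\lambda/2\big)=\tfrac12\delta\bar m\lambda\,(1+o(1)).
\]

If a policy has ratio $\rho$, then~\eqref{eq:ref} gives
\[
T\mathcal C-4bn\delta\le\rho\,T(\mathcal C-\mathcal D)+C .
\]
Letting $T\to\infty$ yields $\rho-1\ge\mathcal D/\mathcal C=(1+o(1))\lambda^2/4$. Therefore
\[
\liminf_{K\to\infty}K^2\big(\rho^*(K)-1\big)\ge\frac1{16}\Big(\ln\frac{b-d}{a+d}\Big)^2 .
\]
Let $d\to0$. \hfill$\square$

\end{document}
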